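# Poisson shot noise removal and the price of the non-local oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much of the performance of a non-local oracle can be realised from photon counts, for an arbitrary periodic image whose intensity has a known bound $\Gamma$. For each $d\times d$ patch, the oracle uses the clean image to choose the best affine combination of the noisy patches in a $D\times D$ search window, its variance being charged at the level $\Gamma$. For $d\le D$ we prove that soft thresholding of windowed Fourier coefficients attains the oracle's mean squared error, averaged over the image, up to the factor $(D/d)^2$ and logarithms. This holds at every light level and follows from a deterministic inequality by which self-similarity implies sparsity. When $D\ge 20d$ and a patch holds at least polylogarithmically many pixels and photons, no estimator improves this factor beyond logarithms; this lower bound uses weights of both signs. We then consider one pixel, nonnegative weights and $\Gamma\le1$. If the oracle has relative error $\varepsilon$ throughout the patch, and $D$ exceeds a fixed power of $1/(\varepsilon\Gamma)$, the minimax relative error is, up to logarithms, $1$ for $d<D$, $\sqrt\varepsilon$ for $D\le d<2D-1$, and $\varepsilon$ for $d\ge2D-1$.

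**Keywords** non-local means · Poisson shot noise · oracle inequality · sparsity · minimax lower bound

## 1 Introduction

In weak light a sensor records a few photons per pixel, or fewer, and an image can be restored only by pooling many pixels. The non-local means filter of Buades, Coll and Morel [4] pools the pixels of a search window whose surrounding patches look alike. Related methods combine patches with weights of either sign [8].

Such filters are usually analysed through an oracle, which chooses the weights from the clean image. Jin, Grama and Liu [9, 10] developed this approach for Poisson noise. In [10] they show that an oracular filter has the optimal rate on Hölder images, that the rate survives small errors in the similarity function, and that this function can be estimated from patches. Cartoon images are treated in [2, 13]. On Hölder images, however, plain local averaging already has the optimal rate. This leaves open whether the oracle can be realised on a general image, and how much it can gain over a local method.

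One feature of [10] points to the relevant parameter. Patches are usually much smaller than search windows, but the experiments there use patches of side $d=13$ and windows of side $D=11$. In this paper we show that the ratio $D/d$ governs both questions.

Our first results concern the mean squared error over the whole image. We let the oracle choose arbitrary real weights of sum one, separately for every patch. Theorem 1 shows that whenever this oracle does well, the image is sparse in a local Fourier frame. Consequently a local thresholding filter comes within the factor $(D/d)^2$ of the oracle, up to logarithms, on every bounded periodic image (Theorem 2). Under mild size conditions, no estimator has an essentially smaller factor (Theorem 3).

Our last result concerns a single pixel, with nonnegative weights, low light and large windows. Here the minimax error has two sharp thresholds, at $d=D$ and $d=2D-1$. Between them it is the square root of the oracle's error, up to logarithms (Theorem 4).

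The closest earlier work is the theory of adaptive filtering in Gaussian noise of Juditsky, Nemirovski and their coauthors [7, 11, 14]. It assumes that one unknown filter $w$ reproduces the signal on a region at least as large as the support of $w$. With $\rho=D\|w\|_2$, the pointwise root mean squared error is within a factor $O(\rho^3\sqrt{\ln D})$ of the oracle's [7]. In quadratic mean the factor is $O(\rho+\sqrt{\ln D})$, under an additional shift-invariance assumption [14]. Goldenshluger and Lepski [6] select from parametrised families of kernels. In Theorem 2 the weights change freely from patch to patch and may reach far beyond the patch on which they are valid. The factor does not depend on $\rho$, and no structure is assumed.

Several tools are borrowed. The filter is a form of sliding-window transform shrinkage [16], and we pass from sparsity to risk in the manner of Donoho and Johnstone [5]. The upper bounds in Theorem 4 use the commutation of convolutions as in [6], Maurey's sampling argument as in [12] (see also [1]), and the selection rule of Yatracos [17]. The lower bounds apply standard testing arguments [15] to new examples.

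Section 2 defines the oracle and states the sparsity inequality. Section 3 constructs the filter and discusses its optimality. Section 4 treats a single pixel, and Section 5 concludes. All proofs are in Section 6.

## 2 The oracle estimator

### 2.1 Poisson noise model and notation

Let $\mathbf I=(\mathbb Z/N\mathbb Z)^2$ and $n=N^2$. An *image* is a function $u:\mathbf I\to[0,\Gamma]$, where $\Gamma>0$ is known. We observe independent counts

$$v(x)\sim\mathcal P(u(x)),\qquad x\in\mathbf I,$$

and write $\operatorname{MSE}(\hat u,u)=n^{-1}\sum_x\mathbb E(\hat u(x)-u(x))^2$.

Functions on $\mathbf I$ are regarded as periodic functions on $\mathbb Z^2$, with norms taken over one period. For a finitely supported $w$ on $\mathbb Z^2$ we put $w*u(x)=\sum_s w(s)u(x-s)$. For odd $d$, let

$$\mathcal N_d=\{t\in\mathbb Z^2:\|t\|_\infty\le (d-1)/2\}.$$

The patch at $x$ is $x+\mathcal N_d$ and the search window is $x+\mathcal N_D$, where $D\ge3$ is odd. The letters $c,C$ denote positive absolute constants whose values may change.

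In Sections 2 and 3 we assume $d\le D\le N$. A larger patch is handled by enlarging the window to its size, which can only help the oracle.

### 2.2 The patch oracle

Let $\mathcal W$ be the set of real functions supported in $\mathcal N_D$ with $\sum_s w(s)=1$. Every $w\in\mathcal W$ satisfies $\|w\|_2\ge1/D$. The restriction of $w*v$ to the patch at $x$ is a combination of the noisy patches centred in the search window. Its mean squared bias is

$$b^2(x,w)=\frac1{d^2}\sum_{t\in\mathcal N_d}(w*u-u)^2(x+t),$$

and its variance at each pixel is at most $\Gamma\|w\|_2^2$. For $\lambda\ge1$ define

$$\mathcal R_\lambda(u)=\frac1n\sum_{x\in\mathbf I}\ \min_{w\in\mathcal W}\big\{b^2(x,w)+\lambda\Gamma\|w\|_2^2\big\}.\tag{1}$$

We call $\mathcal R_1(u)$ the *oracle risk*. It is measured patch by patch, before any aggregation of overlapping patches. It exceeds the exact Poisson risk of the best weights by a factor of at most $\Gamma/\min u$. The ratio $\mathcal R_\lambda(u)/\Gamma^2$ is the relative oracle risk for the same scene with $\lambda$ times less light.

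For nonnegative weights, $b(x,w)$ is at most the $w$-average of the root mean square distances between clean patches. Thus $\mathcal R_1$ lies below the usual bounds built from patch similarities and the peak intensity. It also credits the oracle with cancellations between dissimilar patches.

### 2.3 Self-similarity implies sparsity

Fix $\eta\in(0,1/2]$. Let $k$ be the least even integer with $2^k\ge D^4(1+\Gamma)$. Let $h$ be the largest odd integer with $k(h-1)\le\eta d$, and put $\ell=k(h-1)+1$. Then

$$k\le C\ln\big(D(1+\Gamma)\big),\qquad h\ge\frac{\eta d}{2k},\qquad \ell\le d.\tag{2}$$

Let $\phi$ be the $k$-fold convolution of the uniform probability on $\mathcal N_h$, and let $g=\phi/\|\phi\|_2$. This taper is even and supported in $\mathcal N_\ell$. For the $\ell^2$ frequencies $\omega\in\frac{2\pi}{\ell}\{0,\dots,\ell-1\}^2$, put $g_\omega(t)=g(t)e^{i\omega\cdot t}$. The windowed Fourier coefficients of $u$ are $U_\omega=g_\omega*u$. For any function $f$, Parseval's identity gives

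$$\ell^{-2}\sum_\omega|g_\omega*f(x)|^2=\sum_t g(t)^2|f(x+t)|^2 .\tag{3}$$

**Theorem 1** *For every image $u$, every family $(w_x)_{x\in\mathbf I}$ in $\mathcal W$ and every $\tau\ge\sqrt\Gamma$,*

$$\frac1{\ell^2}\sum_{x,\omega}\min\{|U_\omega(x)|^2,\tau^2\}\le\frac1{(1-\eta)^5}\sum_x b^2(x,w_x)+\frac{Ck^4}{\eta^4}\Big(\frac Dd\Big)^2\tau^2\sum_x\|w_x\|_2^2 .\tag{4}$$

The proof is in Section 6.1.

No relation between the weights of different patches is assumed. The idea of the proof is that, for each $\omega$, the narrow-band function $U_\omega$ nearly satisfies $U_\omega(x)=w_x*U_\omega(x)$. Weights of small norm can transmit only a few bands. A patch may borrow any other band from its neighbours, but only with attenuation, and those neighbours must borrow it in turn. Since the image is bounded, this cannot continue for more than logarithmically many steps.

## 3 A local filter that matches the oracle

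### 3.1 Construction and oracle inequality

Let $S_\tau(z)=z(1-\tau/|z|)^+$ denote complex soft thresholding.

**Algorithm 1** (input: $v,d,D,\Gamma,\eta$)

1. Compute the coefficients $g_\omega*v$, and set $\tau=4\sqrt{\Gamma k}$.
2. Form $\tilde u=\ell^{-2}\sum_\omega g_\omega*S_\tau(g_\omega*v)$.
3. Return $\hat u$, the real part of $\tilde u$ clipped to $[0,\Gamma]$.

The algorithm takes $O(nd^2\ln(2d))$ operations and searches for no patches. The window size enters only through the logarithmic parameter $k$.

**Theorem 2** *For every $\Gamma>0$ and every image $u$, Algorithm 1 satisfies*

$$\operatorname{MSE}(\hat u,u)\le(1-\eta)^{-6}\,\mathcal R_\lambda(u),\qquad \lambda=C\eta^{-4}\Big(\frac Dd\Big)^2\ln^5\big(D(1+\Gamma)\big).\tag{5}$$

*In particular, for $\eta=1/2$,*

$$\operatorname{MSE}(\hat u,u)\le C\Big(\frac Dd\Big)^2\ln^5\big(D(1+\Gamma)\big)\,\mathcal R_1(u).$$

The proof is in Section 6.2.

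In (5) the bias of the oracle is matched with a constant arbitrarily close to one. Only its variance is multiplied by $\lambda$. So knowledge of the ideal weights is worth at most an increase of the exposure by $(D/d)^2$, the number of disjoint patches that fit in a window, times logarithms. When $D/d$ is bounded, as in the experiments of [10], only the logarithms remain.

### 3.2 Optimality of the factor

**Theorem 3** *Suppose that $D\ge20d$ and that $m$ is an odd prime with*

$$Cm\ln(D/d)\le d\min\{1,\sqrt\Gamma\}.$$

*For infinitely many $N$ the following holds. For every estimator $\hat u$ there is an image with $\Gamma/4\le u\le\Gamma$ such that*

$$\operatorname{MSE}(\hat u,u)\ge c\,\frac{(D/d)^2}{\ln^2(D/d)}\,\mathcal R_1(u)+c\,\frac{\Gamma m^2}{d^2}.\tag{6}$$

The proof is in Section 6.3.

The estimator in Theorem 3 may be non-local and of any computational cost. Taking $m=3$ shows that the factor in Theorem 2 is optimal up to logarithms. Larger values of $m$ show that the factor cannot be traded for an additive term of order $\Gamma/d^2$. The example uses weights of both signs.

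## 4 Restoration of a single pixel

We now estimate $u(0)$. We allow any odd $d$ and assume $N\ge4\max\{d,D\}$, so that periodicity plays no role. Let $\mathcal U(\varepsilon)$ be the set of images for which some nonnegative $w\in\mathcal W$ satisfies

$$\max_{x\in\mathcal N_d}|w*u(x)-u(x)|\le\varepsilon\Gamma,\qquad \sqrt\Gamma\,\|w\|_2\le\varepsilon\Gamma .\tag{7}$$

On these images the oracle has relative bias and standard deviation at most $\varepsilon$ at every pixel of the patch. The minimax relative error is

$$\mathcal E(\varepsilon)=\inf_{\hat u}\ \sup_{u\in\mathcal U(\varepsilon)}\Gamma^{-1}\big(\mathbb E(\hat u(0)-u(0))^2\big)^{1/2}.$$

**Theorem 4** *Let $0<\Gamma\le1$, $0<\varepsilon\le1/2$ and $D\ge C\Gamma^{-3}\varepsilon^{-9}$.*

*(a) If $d<D$, then $c\le\mathcal E(\varepsilon)\le1$.*

*(b) If $D\le d<2D-1$, then $c\sqrt{\varepsilon/\ln(1/\varepsilon)}\le\mathcal E(\varepsilon)\le C\sqrt\varepsilon\,\ln D$.*

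*(c) If $d\ge2D-1$, then $c\,\varepsilon\le\mathcal E(\varepsilon)\le C\varepsilon\ln^2D$.*

*The upper bounds hold for every $D\ge 3$ for which $\mathcal U(\varepsilon)$ is nonempty.*

The proof is in Sections 6.4 and 6.5.

Both thresholds are exact to the pixel. Part (a) shows that the averaging over the image in Theorem 2 is essential: a pointwise guarantee already fails for $d=D-2$. It also shows that an oracle which controls the bias only at the target pixel, as in [10], cannot be realised without further assumptions on the image. The estimators in (b) and (c) depend on $\varepsilon$ and use exhaustive search.

## 5 Conclusion

For bounded periodic images, we have shown that a local filter matches the patch oracle in mean squared error up to the factor $(D/d)^2$ and logarithms. For real weights, under the size conditions of Theorem 3, no estimator has an essentially smaller factor. At a single pixel, under the conditions of Theorem 4, the error passes through three regimes as the patch grows.

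We have not determined the best powers of the logarithms, nor the best factor in Theorem 2 when the oracle is restricted to nonnegative weights. The constants are too large to rank filters at practical patch sizes, and we report no simulations.

## 6 Appendix: Proofs of the main results

We use three standard facts. The first is Bernstein's inequality: for real $a$ on $\mathbf I$,

$$\mathbb P\big(|\langle a,v-u\rangle|>t\big)\le2\exp\Big(-\frac{t^2}{2\Gamma\|a\|_2^2+\frac23\|a\|_\infty t}\Big).\tag{8}$$

Second, if $u_0>0$ and $L_u=d\mathbb P_u/d\mathbb P_{u_0}$, then

$$\mathbb E_{u_0}L_uL_{u'}=\exp\sum_x\frac{(u-u_0)(u'-u_0)}{u_0}(x).\tag{9}$$

Third, let $I=\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2$ for two laws $\mathbb P_0,\mathbb P_1$, and let $R_i=\mathbb E_i(T-\theta_i)^2$ for a statistic $T$. The Cauchy–Schwarz inequality gives $|\theta_1-\theta_0|\le\sqrt{R_1}+\sqrt{IR_0}$. Hence

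$$R_0+R_1\ge(\theta_1-\theta_0)^2/(1+I).\tag{10}$$

### 6.1 Proof of Theorem 1

We first construct a kernel of small norm that almost reproduces the taper.

**Lemma 1** *There is a function $q$ supported in $\mathcal N_\ell$ with $\|q\|_2^2\le16/h^2$ and $\|g-q*g\|_1\le4\ell^32^{-k}$.*

*Proof* Fourier transforms are taken on $(\mathbb R/2\pi\mathbb Z)^2$, with Haar measure of mass one. Since $k$ is even,

$$\hat\phi(\xi)=\prod_{i=1}^2\Big(\frac{\sin(h\xi_i/2)}{h\sin(\xi_i/2)}\Big)^k\ge0,$$

and $\hat\phi(\xi)\le2^{-k}$ when $\|\xi\|_\infty>2\pi/h$. Moreover $\int\hat\phi=\phi(0)=\max\phi\ge\ell^{-2}$ and $\|\phi\|_2\ge1/\ell$. Define

$$\hat q(\xi)=\frac1{\phi(0)}\int_{\|\xi'-\xi\|_\infty\le4\pi/h}\hat\phi(\xi')\,d\xi'.$$

Then $q$ is a pointwise multiple of $\phi$, so it is supported in $\mathcal N_\ell$. Also $0\le\hat q\le1$, and therefore $\|q\|_2^2\le\int\hat q\le16/h^2$.

If $\|\xi\|_\infty\le2\pi/h$, then $1-\hat q(\xi)\le\ell^22^{-k}$. Otherwise $|\hat g(\xi)|\le\ell2^{-k}$. Thus $\|g-q*g\|_2\le2\ell^22^{-k}$. The function $g-q*g$ has at most $4\ell^2$ nonzero values, which gives the bound on its $\ell_1$ norm. ∎

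The next lemma makes the borrowing argument precise.

**Lemma 2** *Let $F,E,\alpha$ be nonnegative functions on $\mathbf I$ such that, for all $x$,*

$$F(x)\le E(x)+\alpha(x)\Big(\sum_{\|s\|_\infty\le D}F(x+s)^2\Big)^{1/2}.$$

*Then there is a set $X\subset\mathbf I$ with*

$$|\mathbf I\setminus X|\le25k^2D^2\eta^{-2}\|\alpha\|_2^2,\qquad \|F\mathbf 1_X\|_2\le\frac{\|E\|_2}{1-\eta}+\eta^k\|F\|_2 .$$

*Proof* Call $y$ *heavy* if $\sum_{\|s\|_\infty\le D}\alpha(y+s)^2>\eta^2$. Let $X_j$ be the set of pixels with no heavy pixel within sup-distance $jD$. If $j\ge1$, $x\in X_j$ and $\|s\|_\infty\le D$, then $x+s\in X_{j-1}$. No pixel of $X_{j-1}$ is heavy. Hence

$$\sum_{x\in X_j}\alpha(x)^2\sum_sF(x+s)^2\le\sum_{y\in X_{j-1}}F(y)^2\sum_s\alpha(y-s)^2\le\eta^2\|F\mathbf 1_{X_{j-1}}\|_2^2 .$$

So $\|F\mathbf 1_{X_j}\|_2\le\|E\|_2+\eta\|F\mathbf 1_{X_{j-1}}\|_2$. Iterating gives the second claim with $X=X_k$.

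If $x\notin X_k$, then $\sum_{\|z\|_\infty\le(k+1)D}\alpha(x+z)^2>\eta^2$. This sum has at most $25k^2D^2$ terms. Summing over $x$ gives the first claim. ∎

We now prove the theorem. Put

$$V=\sum_x\|w_x\|_2^2\ge n/D^2,\qquad e_x=u-w_x*u,\qquad E_\omega(x)=g_\omega*e_x(x).$$

Since convolutions commute,

$$U_\omega(x)=w_x*U_\omega(x)+E_\omega(x).\tag{11}$$

Let $q_\omega(t)=q(t)e^{i\omega\cdot t}$. By Lemma 1, $|U_\omega-q_\omega*U_\omega|\le4\Gamma\ell^32^{-k}$ everywhere. We have $\|w_x\|_1\le D\|w_x\|_2$ and $\Gamma D^42^{-k}\le\sqrt\Gamma\le\tau$. Replacing $U_\omega$ by $q_\omega*U_\omega$ on the right of (11) therefore costs at most $4\tau\|w_x\|_2$.

The kernel $w_x*q_\omega$ is supported in $\{\|s\|_\infty\le D\}$. By the Cauchy–Schwarz inequality, Lemma 2 applies with

$$F=|U_\omega|,\qquad E(x)=|E_\omega(x)|+4\tau\|w_x\|_2,\qquad \alpha(x)=\alpha_\omega(x):=\|w_x*q_\omega\|_2 .$$

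Since $|U_\omega|\le\Gamma D$, we have $\eta^k\|U_\omega\|_2\le2^{-k}\Gamma D\sqrt n\le\tau\sqrt V$. The set $X$ given by the lemma thus satisfies

$$\|U_\omega\mathbf 1_X\|_2\le(1-\eta)^{-1}\|E_\omega\|_2+9\tau\sqrt V .$$

Bound the minimum in (4) by $|U_\omega|^2$ on $X$ and by $\tau^2$ off $X$. With the inequality $(a+b)^2\le a^2/(1-\eta)+b^2/\eta$, this gives

$$\sum_x\min\{|U_\omega(x)|^2,\tau^2\}\le\frac{\|E_\omega\|_2^2}{(1-\eta)^3}+\frac{81\tau^2V}\eta+\frac{25k^2D^2\tau^2}{\eta^2}\|\alpha_\omega\|_2^2 .\tag{12}$$

As $q$ is supported in $\mathcal N_\ell$, we have $\ell^{-2}\sum_\omega|\hat q(\xi-\omega)|^2=\|q\|_2^2$ for every $\xi$. By Lemma 1 and (2),

$$\ell^{-2}\sum_\omega\|\alpha_\omega\|_2^2=\|q\|_2^2\,V\le\frac{64k^2}{\eta^2d^2}V .$$

Average (12) over $\omega$ and use (3). The left side of (4) is then at most

$$\frac1{(1-\eta)^3}\sum_x\sum_tg(t)^2e_x(x+t)^2+\frac{Ck^4}{\eta^4}\Big(\frac Dd\Big)^2\tau^2V.\tag{13}$$

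It remains to remove the taper from the bias term. Let $d'=d-\ell+1\ge(1-\eta)d$. For each $z\in\mathcal N_{d'}$, apply (13) to the family $(w_{x+z})_x$, which has the same $V$, and average over $z$. Since $\mathcal N_{d'}+\mathcal N_\ell=\mathcal N_d$ and $\|g\|_2=1$, the double sum becomes

$$\sum_y\sum_tg(t)^2\frac1{d'^2}\sum_{z\in\mathcal N_{d'}}e_y(y-z+t)^2\le\frac{d^2}{d'^2}\sum_yb^2(y,w_y).$$

This proves (4). ∎

### 6.2 Proof of Theorem 2

Note that $\mathcal R_\lambda(u)\ge\lambda\Gamma/D^2$. If $\Gamma<k^3/h^2$, then (2) gives

$$\operatorname{MSE}(\hat u,u)\le\Gamma^2\le\frac{4\Gamma k^5}{\eta^2d^2}\le\mathcal R_\lambda(u).$$

So assume $\Gamma\ge k^3/h^2$. Then $\|g\|_\infty\le\ell/h^2\le k/h\le\sqrt{\Gamma/k}$.

Fix $x$ and $\omega$, and write $U=U_\omega(x)$ and $Z=g_\omega*(v-u)(x)$. Apply (8) to the real and imaginary parts of $Z$. For $y\ge4$,

$$\mathbb P\big(|Z|>y\sqrt{\Gamma k}\big)\le4e^{-ky^2/(4+y)}\le4e^{-ky/2}.$$

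Integrating gives $\mathbb E\big((|Z|-\tau)^+\big)^2\le C\Gamma e^{-2k}\le C\Gamma/D^2$.

Let $P$ be the projection onto the complex disc of radius $\tau$, so that $S_\tau(z)=z-P(z)$. Then

$$S_\tau(U+Z)-U=\big(Z-P(Z)\big)+\big(P(Z)-P(U+Z)\big).$$

The first term has modulus $(|Z|-\tau)^+$, and the second has modulus at most $\min\{|U|,2\tau\}$. Therefore

$$\mathbb E|S_\tau(U+Z)-U|^2\le\frac{\min\{|U|^2,4\tau^2\}}{1-\eta}+\frac{C\Gamma}{\eta D^2}.\tag{14}$$

By (3), the map $f\mapsto(\ell^{-1}g_\omega*f)_\omega$ is an isometry. Step 2 of the algorithm applies its adjoint to the thresholded coefficients, and Step 3 cannot increase the error. So $\operatorname{MSE}(\hat u,u)$ is at most the average of (14) over $x$ and $\omega$. Apply Theorem 1 with $2\tau$ in place of $\tau$, taking for $w_x$ the minimisers in (1). Since $\tau^2=16\Gamma k$, this gives (5). The second claim follows from $\mathcal R_\lambda\le\lambda\mathcal R_1$. ∎

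### 6.3 Proof of Theorem 3

We superpose a faint random texture on a strong periodic pattern. The oracle will synthesise the texture from distant copies of the pattern.

Put $\kappa=D/d$ and $M=\lceil10\ln\kappa\rceil$. With a suitable $C$, the hypothesis gives $4Mm\le d\min\{1,\sqrt\Gamma\}$. Let $p\in[4d,5d]$ be a multiple of $m$, and let $N\ge2D$ be any multiple of $pd$. Write $e(t)=e^{2\pi it}$.

*The images.* Using the Legendre symbol, define

$$\Psi(x)=\prod_{i=1}^2\cos^{2M}(\pi x_i/p),\qquad \chi(x)=\prod_{i=1}^2\frac12\Big(1+\Big(\frac{x_i}m\Big)\Big).$$

Both take values in $[0,1]$. The frequencies of $\Psi$ are $j/p$ with $\|j\|_\infty\le M$. Gauss sums show that $\chi(x)=\sum_l\tilde\chi(l)e(l\cdot x/m)$ with $|\tilde\chi(l)|\ge1/(4m)$ for all $l\in(\mathbb Z/m\mathbb Z)^2$.

Partition $\mathbf I$ into the tiles $z+\mathcal N_d$ with $z\in d\mathbb Z^2$. For each tile, let $\xi_z$ be an $m$-periodic function whose $m^2$ values are uniform random signs, all the signs being independent. Put $a=m\sqrt{\Gamma M}/d\le\Gamma/4$ and

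$$u=\frac\Gamma2+\frac\Gamma4\Psi\chi+H,\qquad H(x)=a\Psi(x-z)\xi_z(x)\quad\text{on }z+\mathcal N_d .$$

Then $\Gamma/4\le u\le\Gamma$.

*The risk of an estimator.* The function $H$ is a sum of $nm^2/d^2$ atoms $\psi$ with disjoint supports and independent signs, one for each tile and residue class. We have $e^{-t^2}\le\cos t\le e^{-t^2/2}$ for $|t|\le1$, and $m\le d/(4M)$. Hence

$$\|\psi\|_2^2\asymp a^2\frac{d^2}{m^2M}=\Gamma .$$

By (9), two images that differ in one sign satisfy $I\le C$. Apply (10) to $T=\langle\hat u,\psi\rangle/\|\psi\|_2$, average over the other signs, and sum over the atoms by Bessel's inequality. This gives

$$\mathbb E_\xi\operatorname{MSE}(\hat u,u)\ge c\,\Gamma m^2/d^2 .\tag{15}$$

*The risk of the oracle.* The frequencies $\nu=j/p+l/m$, with $\|j\|_\infty\le M$ and $l$ modulo $m$, are distinct modulo one because $(2M+1)m\le p$. Let $Q\in[D/8,D/4]$ be a multiple of $p$, and let $B=\{2d,\dots,2d+Q-1\}^2\subset\mathcal N_D$. If $\mu(-\nu)=\overline{\mu(\nu)}$, then

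$$w(s)=Q^{-2}\,\mathbf 1_B(s)\sum_\nu\mu(\nu)e(\nu\cdot s)$$

is real, and convolution with $w$ multiplies the wave of frequency $\nu$ by $\mu(\nu)$. Moreover $\sum_sw(s)=\mu(0)$ and $\|w\|_2^2=Q^{-2}\sum_\nu|\mu(\nu)|^2$.

Fix a pixel $x$. Let $z$ range over the centres of the at most four tiles that meet its patch, and let $z_*=x+(2d,2d)$. With $\tilde\xi_z(l)$ the Fourier coefficients of $\xi_z$, take

$$\mu\Big(\frac jp+\frac lm\Big)=1+\frac{4a}\Gamma\sum_z\Big(e\big(-\tfrac{j\cdot z}p\big)-e\big(-\tfrac{j\cdot z_*}p\big)\Big)\frac{\tilde\xi_z(l)}{\tilde\chi(l)} .$$

Then $\mu(0)=1$, so $w\in\mathcal W$. Since $\sum_l|\tilde\xi_z(l)|^2=1$, we have $\|w\|_2^2\le CM^2m^2/D^2$. By construction,

$$w*u-u=\Big[a\sum_z\big(\Psi(\cdot-z)-\Psi(\cdot-z_*)\big)\xi_z-H\Big]+w*H .$$

Let $y$ lie in the patch. In the bracket, $H(y)$ cancels the term $a\Psi(y-z)\xi_z(y)$ of the tile containing $y$. In every other term, some coordinate of the argument of $\Psi$ is at distance at least $d/2$ from $p\mathbb Z$. So the bracket has modulus at most $8a\cos^{2M}(\pi/10)\le8a/\kappa$.

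By the choice of $B$, the value $w*H(y)$ involves none of the tiles on which $w$ depends. Conditioning on $w$ and using the disjoint supports of the atoms gives

$$\mathbb E_\xi\,(w*H(y))^2\le C\Gamma\,\mathbb E_\xi\|w\|_2^2.$$

These bounds together yield $\mathbb E_\xi\mathcal R_1(u)\le C\Gamma M^2m^2/D^2$. In view of (15), inequality (6) holds on average over the signs when $c$ is small enough. It therefore holds for some choice of signs. ∎

### 6.4 Proof of Theorem 4: upper bounds

Put $\sigma=\varepsilon\sqrt\Gamma$, and let $\mathcal B$ be the set of nonnegative $a\in\mathcal W$ with $\|a\|_2\le\sigma$. As $\mathcal B$ is nonempty, $\varepsilon\ge1/D$. Our final estimates are clipped to $[0,\Gamma]$, so events of probability $O(D^{-2})$ add only $O(\varepsilon)$ to the relative error.

**Lemma 3** *For every real $a$ on $\mathbf I$ and $y\ge1$, there is a statistic that lies within $3\sqrt{\Gamma y}\,\|a\|_2$ of $\langle a,u\rangle$ with probability at least $1-2e^{-y}$.*

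*Proof* Let $a'$ be obtained from $a$ by deleting the entries of modulus above $\sqrt{\Gamma/y}\,\|a\|_2$. Then $|\langle a-a',u\rangle|\le\sqrt{\Gamma y}\,\|a\|_2$. Use the statistic $\langle a',v\rangle$ and apply (8) with $t=2\sqrt{\Gamma y}\,\|a\|_2$. ∎

**Lemma 4** *Let $0<\theta\le1$, and let at most $8D^2$ functions $\varphi_i:\mathcal N_D\to[-1,1]$ be given. There is a set $\mathcal B'\subset\mathcal B$ with $\ln|\mathcal B'|\le C\theta^{-2}\ln^2D$ such that every $a\in\mathcal B$ has some $a'\in\mathcal B'$ with $\max_i|\langle a-a',\varphi_i\rangle|\le\theta$.*

*Proof* Draw $t=\lceil C\theta^{-2}\ln D\rceil$ independent points from $a$. By Hoeffding's inequality, with positive probability their empirical measure is within $\theta/2$ of $a$ on every $\varphi_i$. There are at most $D^{2t}$ empirical measures. For each one that is this close to a member of $\mathcal B$, keep one such member. ∎

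**Lemma 5** *There is a set $\mathcal C$ of images, determined by $v$, that contains $u$ with probability at least $1-D^{-2}$ and satisfies*

$$|a*b*(f-f')(x)|\le C\Gamma\varepsilon\ln^2D\qquad(f,f'\in\mathcal C,\ \ a,b\in\mathcal B,\ \ x\in\mathcal N_D).$$

*Proof* Apply Lemma 4 to the real and imaginary parts of the characters of $(\mathbb Z/2D\mathbb Z)^2$. We obtain sets $\mathcal B_j\subset\mathcal B$ with $\ln|\mathcal B_j|\le C4^j\ln^2D$, such that each $a\in\mathcal B$ has some $a_j\in\mathcal B_j$ with $\max|\hat a-\hat a_j|\le2^{-j}$. By Parseval's identity,

$$\|a*b-a_j*b_j\|_2\le2^{1-j}\sigma .$$

For $0\le j\le j_1=\lceil\log_2D\rceil$, consider the increments $\Delta_j=a_j*b_j-a_{j-1}*b_{j-1}$, where $a_{-1}=b_{-1}=0$. They satisfy $\|\Delta_j\|_2\le6\cdot2^{-j}\sigma$.

Estimate all the numbers $\Delta_j*u(x)$, $x\in\mathcal N_D$, by Lemma 3 with $y=C4^j\ln^2D$. Let $\mathcal C$ consist of the images compatible with all these estimates and their error bounds. A union bound gives the stated probability.

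For $f,f'\in\mathcal C$, each level contributes at most $6\sqrt{\Gamma y}\,\|\Delta_j\|_2\le C\Gamma\varepsilon\ln D$. The remainder $a*b-a_{j_1}*b_{j_1}$ has $\ell_1$ norm at most $2D\cdot2^{1-j_1}\sigma\le4\varepsilon$, so it contributes at most $4\Gamma\varepsilon$. Summing over the levels proves the lemma. ∎

*Case $d\ge2D-1$.* Choose any $f\in\mathcal C\cap\mathcal U(\varepsilon)$ and return $f(0)$, or return $0$ if there is none. Suppose $u\in\mathcal C$, and let $w$ and $w'$ satisfy (7) for $u$ and $f$ respectively. Write $\approx$ for equality at the origin up to $C\Gamma\varepsilon\ln^2D$. Double convolutions of weights are probabilities supported in $\mathcal N_{2D-1}\subset\mathcal N_d$. Using (7) and Lemma 5 alternately,

$$u\approx w*w*u\approx w*w*f\approx w*w*w'*f\approx w*w*w'*u\approx w*w'*u .$$

In the fourth step, the triple convolution is an average of double convolutions evaluated on $\mathcal N_D$. By symmetry $f\approx w*w'*f$. One more use of Lemma 5 gives $f\approx u$.

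*Case $d\ge D$.* Split the photons by fair coins into two independent Poisson images of intensity $u/2$. Apply Lemma 5 to the first, and let $f$ be twice a member of $\mathcal C$, or $0$ if $\mathcal C$ is empty. Define the symmetric bilinear form $G(a,b)=a*b*f(0)$. Let $w$ satisfy (7). Since $\mathcal N_D\subset\mathcal N_d$, with probability at least $1-D^{-2}$ we have

$$|a*u(0)-G(a,w)|\le C\Gamma\varepsilon\ln^2D\qquad\text{for all }a\in\mathcal B.\tag{16}$$

Condition on the first image, and put

$$\varrho(b,b')=\max_{a\in\mathcal B}|G(a,b-b')|\le\max_{x\in\mathcal N_D}|(b-b')*f(x)| .$$

Lemma 4 gives a $2\Gamma\sqrt\varepsilon$-net $\mathcal B'$ of $(\mathcal B,\varrho)$ with $\ln|\mathcal B'|\le C\varepsilon^{-1}\ln^2D$. For each pair in the net, fix an $a$ attaining the maximum that defines $\varrho$.

Apply Lemma 3 to the second image with $y=C\varepsilon^{-1}\ln^2D$. It gives estimates $T_a$ of $a*u(0)$ for all these $a$, with errors at most $C\Gamma\sqrt\varepsilon\ln D$, with probability at least $1-D^{-2}$. Choose $\hat w\in\mathcal B'$ to minimise $\max_a|T_a-G(a,\hat w)|$, and return $G(\hat w,\hat w)$.

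Let $\delta=\Gamma(\sqrt\varepsilon\ln D+\varepsilon\ln^2D)$, and let $w_0$ be the net point closest to $w$. By (16) the criterion is at most $C\delta$ at $w_0$, and hence also at $\hat w$. The maximiser attached to the pair $(\hat w,w_0)$ then shows that $\varrho(\hat w,w_0)\le C\delta$. So $\varrho(\hat w,w)\le C\delta$. By the symmetry of $G$,

$$|G(\hat w,\hat w)-G(w,w)|=|G(\hat w,\hat w-w)+G(w,\hat w-w)|\le C\delta .$$

Finally, (16) and (7) give $|G(w,w)-u(0)|\le C\delta$. The clipped error is therefore at most $\min\{\Gamma,C\delta\}\le C\Gamma\sqrt\varepsilon\ln D$. Averaging over the coins removes the randomisation without increasing the risk. ∎

### 6.5 Proof of Theorem 4: lower bounds

For (c), the images $u_0\equiv\Gamma/2$ and $u_0+\frac12\varepsilon\Gamma\mathbf 1_{\{0\}}$ satisfy (7) with uniform weights. The bound follows from (9) and (10).

For the other parts, put $r=(D-1)/2$. By the Bose–Chowla theorem [3], $\{1,\dots,r\}$ contains a set $A$, of any prescribed size up to $r^{1/3}/2$, in which a sum of three elements determines its terms up to order. Repetitions are allowed, and the same then holds for sums of two elements. We need two consequences.

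(i) If $x\ne0$, at most one $s\in A$ has $x+s\in A$.

(ii) If $x\notin A$, at most one $s\in A$ has $x+s\in A+A$.

The first follows from the uniqueness of sums of two elements. For the second, suppose $x+s=a_1+a_2$ and $x+s'=a_3+a_4$ with $s\ne s'$. Then $a_1+a_2+s'=a_3+a_4+s$, so $s\in\{a_1,a_2\}$ and $x\in A$.

Our images have the form $u=\Gamma/2+\Gamma\varphi/4$ with $|\varphi|\le1$. A probability $\pi$ on $A$ defines *upward* weights by $w(-s,-r)=\pi(s)$, for which

$$w*\varphi(x_1,x_2)=\sum_s\pi(s)\varphi(x_1+s,x_2+r).$$

It also defines *downward* weights by $w(-s,r)=\pi(s)$.

*Part (a).* Take $|A|=\lceil\Gamma^{-1}\varepsilon^{-2}\rceil$ and $\pi$ uniform. Let $\varphi_0=\mathbf 1_{A\times\{r\}}$ and $\varphi_1=\varphi_0+\mathbf 1_{\{0\}}$. The patch lies in $\{|x_2|<r\}$. There the downward weights reproduce $\varphi_0$ exactly, and by (i) the upward weights reproduce $\varphi_1$ within $1/|A|$. So both images lie in $\mathcal U(\varepsilon)$. They differ only at the origin, by $\Gamma/4$. Now (9) and (10) give $\mathcal E(\varepsilon)\ge c$.

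*Part (b): encoding a quadratic form.* The patch lies in $\{|x_2|<2r\}$. Let $G$ be a symmetric matrix indexed by $A$, with entries in $[-1,1]$. Define $\varphi_\pi$ by

$$\varphi_\pi(s+s',2r)=G(s,s'),\qquad\varphi_\pi(s,r)=(G\pi)(s),\qquad\varphi_\pi(0,0)=\langle\pi,G\pi\rangle$$

for $s,s'\in A$, and by zero elsewhere. The upward weights reproduce $\varphi_\pi$ exactly on $A\times\{r\}$ and at the origin. At every other pixel with $|x_2|<2r$, the function $\varphi_\pi$ vanishes, and by (i) and (ii) the sum defining $w*\varphi_\pi$ has at most one nonzero term. So the error on the patch is at most $\max\pi$.

Let $\varphi_0$ keep only the row $x_2=2r$ of $\varphi_\pi$. This function does not depend on $\pi$, and the downward weights reproduce it exactly on the patch. Since $\|\pi\|_2^2\le\max\pi$, the corresponding images $u_\pi$ and $u_0$ lie in $\mathcal U(\varepsilon)$ whenever $\max\pi\le\Gamma\varepsilon^2$.

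*Part (b): choice of $G$ and $\pi$.* Let $J\in[1/\varepsilon,2/\varepsilon)$ be a power of two, and let $K=2J^2\lceil1/\Gamma\rceil$. Then $2J^2\le\Gamma K\le4J^2$. The hypothesis on $D$ allows $|A|=(2J+1)K$. Split $A$ into a set $Y$ of size $K$ and blocks $B_{i,l,t}$ of size $K/J$, where $1\le i,l\le J$ and $t=\pm1$.

Choose $J^2$ orthogonal functions $H_{il}:Y\to\{\pm1\}$ of mean zero, by taking nonconstant rows of the Sylvester–Hadamard matrix of order $2J^2$ and repeating each column $\lceil1/\Gamma\rceil$ times. Put $G(s,y)=G(y,s)=tH_{il}(y)$ for $s\in B_{i,l,t}$ and $y\in Y$. All other entries of $G$ are zero.

For each $i$, draw an index $l_i$ and a sign $t_i$ uniformly and independently. Set

$$Z=J^{-1/2}\sum_it_iH_{il_i},\qquad\gamma=\sqrt{2\ln(8J^2)} .$$

Hoeffding's inequality, applied to each of the $2J^2$ columns, shows that $\max|Z|\le\gamma$ with probability at least $1/2$. Condition on this event. Let $\pi$ equal $1/(2K)$ on $\bigcup_iB_{i,l_i,t_i}$, equal $(1+Z/\gamma)/(2K)$ on $Y$, and vanish elsewhere. This is a probability with $\max\pi\le1/K\le\Gamma\varepsilon^2$. By orthogonality,

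$$G\pi=\frac Z{2\sqrt J}\ \text{ on }Y,\qquad G\pi=\frac{t\,t_i\mathbf 1\{l=l_i\}}{2\gamma\sqrt J}\ \text{ on }B_{i,l,t},\qquad\langle\pi,G\pi\rangle=\frac1{2\gamma\sqrt J}.$$

Hence every $\pi$ gives the same difference

$$u_\pi(0)-u_0(0)=\frac\Gamma{8\gamma\sqrt J}\ge c\,\Gamma\sqrt{\varepsilon/\ln(1/\varepsilon)} .\tag{17}$$

*Part (b): the testing bound.* Take two independent draws $\pi,\pi'$, and let $T$ be the number of $i$ with $l_i=l_i'$. The formulas for $G\pi$ give

$$\langle G\pi,G\pi'\rangle\le\Big(\frac K{4J^2}+\frac K{2\gamma^2J^2}\Big)T\le\frac{3T}\Gamma .$$

By (9),

$$\mathbb E_{u_0}L_{u_\pi}L_{u_{\pi'}}=\exp\Big(\frac\Gamma8\Big(\frac1{4\gamma^2J}+\langle G\pi,G\pi'\rangle\Big)\Big)\le e^{1+T}.$$

Removing the two conditionings costs a factor of at most $4$. So the mixture of the laws $\mathbb P_{u_\pi}$ satisfies

$$I\le4e\Big(1+\frac{e-1}J\Big)^J\le4e^e$$

with respect to $\mathbb P_{u_0}$. Inequalities (10) and (17) complete the proof. ∎
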